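\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cran}{\overline{\operatorname{ran}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Minimal displacement bounds for firmly nonexpansive mappings\\
via Banach's contraction principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
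Bauschke and Moursi proved that the norm of the minimal displacement vector is
subadditive under composition of firmly nonexpansive mappings, and they gave a
companion bound for convex combinations. Their proofs, like the later ones,
pass through maximally monotone operators and the Brezis--Haraux theorem.

We deduce both bounds from one completed square and Banach's contraction
principle. The point is that a firmly nonexpansive mapping increases the radius
of a large ball by little more than its minimal displacement. The argument also
locates the approximate fixed points, and it gives short proofs of the
subsequent range formulae for averaged mappings.
\end{abstract}

\section{Introduction and Standing Assumptions}

In all that follows,
\begin{equation}
\boxed{\text{$(X,\scal{\cdot}{\cdot})$ is a real Hilbert space and
$B_r:=\{x\in X\mid \norm{x}\le r\}$.}}
\end{equation}
A mapping $T\colon X\to X$ is called \emph{nonexpansive} when it is
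$1$-Lipschitz, and \emph{firmly nonexpansive} when it has the stronger property
\begin{equation}
\label{e:firm}
(\forall x,y\in X)\quad \norm{Tx-Ty}^2\le\scal{x-y}{Tx-Ty}.
\end{equation}
Projectors onto nonempty closed convex sets and proximal mappings are firmly
nonexpansive, and many optimization algorithms iterate compositions or convex
combinations of them; see \cite{BC,GK} for background. The resulting mapping
$T$ is nonexpansive but may have no fixed point. This failure is measured by
the \emph{minimal displacement vector}\footnote{The set $\cran(\Id-T)$ is
convex \cite{Pazy}, so $v_T$ is well defined. This fact is reproved in
Remark~\ref{r:nonexp}.}
\begin{equation}
\label{e:v}
\boxed{v_T:=\text{the element of least norm in }\cran(\Id-T),
\quad\text{so that}\quad \norm{v_T}=\inf_{x\in X}\norm{x-Tx}.}
\end{equation}
We fix an integer $m\ge2$, put $I:=\{1,\dots,m\}$, and suppose that
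\begin{equation}
\boxed{(\forall i\in I)\quad T_i\colon X\to X\text{ is firmly nonexpansive and }
v_i:=v_{T_i}.}
\end{equation}

Bauschke \cite{B03} showed that $v_{T_m\cdots T_1}=0$ when the $T_i$ are
projectors. Bauschke, Mart\'in-M\'arquez, Moffat and Wang \cite{BMMW} obtained
the same conclusion, and its analogue for convex combinations, whenever
$v_1=\dots=v_m=0$. Bauschke and Moursi \cite[Theorems~2.2 and~3.2]{BM18} then
proved the general result:
\begin{quotation}
\noindent\emph{One has $\norm{v_{T_m\cdots T_1}}\le\sum_i\norm{v_i}$, and
$\norm{v_{\sum_i\lambda_iT_i}}\le\norm{\sum_i\lambda_iv_i}$ for all convex
weights $(\lambda_i)_{i\in I}$.}
\end{quotation}

To treat compositions, \cite{BM18} writes the $T_i$ as resolvents of maximally
monotone operators and couples these in $X^m$ by a cyclic shift. It then uses,
through \cite{BMMW}, the sum theorem for maximal monotonicity and the
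Brezis--Haraux theorem \cite{BH}. The simplest earlier proof we know is in the
sequel \cite{BM20}, which also covers averaged mappings. It replaces the
product space by reflected resolvents and an induction on $m$, but it still
needs Minty's correspondence, the sum theorem and the Brezis--Haraux theorem.
For the case $v_1=\dots=v_m=0$, Kohlenbach \cite{Koh} extracted quantitative
bounds from \cite{B03,BMMW}, and Sipo\c{s} \cite{Sip} did the same for
\cite{BM20}. Sipo\c{s} unwinds the Brezis--Haraux argument, while keeping the
reflected resolvents, the sum theorem and Minty's theorem.

\emph{The aim of this note is to prove both inequalities with Banach's
contraction principle as the only tool.} We show that $T_i$ maps every
sufficiently large ball $B_r$ into $B_{r+\norm{v_i}+\eps}$. Such increments of
the radius add up under composition, and the total increment bounds the minimal
displacement.

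The two ingredients have classical roots. Lemma~\ref{l:growth} is a variant of
the calculation showing that cocoercive operators are $3^*$ monotone (see
\cite{BH}, \cite[Example~25.20]{BC} and \cite[Proposition~2.1]{Sip}).
Lemma~\ref{l:ball} is the familiar device of scaling a nonexpansive mapping to
a contraction (see \cite{GK}); it corresponds to the regularization step in the
proof of the Brezis--Haraux theorem. What we have not found in earlier work is
the use of the first estimate as a bound on the \emph{growth of the norm under
$T_i$ itself}. In that form it passes directly through a composition, so the
composition never has to be converted into a sum of monotone operators.

Section~\ref{s:comp} treats compositions and Section~\ref{s:conv} convex
combinations. Each proves the theorem of \cite{BM18} first, and then shows how
the method yields the corresponding extension from \cite{BM20}.

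\section{Compositions}
\label{s:comp}

Firm nonexpansiveness enters through a single estimate.

\begin{lemma}
\label{l:growth}
Let $T\colon X\to X$ be firmly nonexpansive, let $y\in X$, and put $a:=y-Ty$.
Then $\norm{Tx+a}^2\le\norm{x}^2+\norm{y}^2$ for every $x\in X$. In particular,
\begin{equation}
\label{e:growth}
(\forall r>0)(\forall x\in B_r)\quad \norm{Tx+a}\le r+\frac{\norm{y}^2}{2r}.
\end{equation}
\end{lemma}
\begin{proof}
Put $e:=x-Tx-a$, so that $Tx-Ty=x-y-e$. Then \eqref{e:firm} reads
$\scal{x-y-e}{e}\ge0$, that is, $\scal{x}{e}\ge\scal{y}{e}+\norm{e}^2$. Hence
\[
\norm{Tx+a}^2=\norm{x-e}^2
\le\norm{x}^2-2\scal{y}{e}-\norm{e}^2
=\norm{x}^2+\norm{y}^2-\norm{y+e}^2.
\]
For \eqref{e:growth}, note that
$r^2+\norm{y}^2\le\big(r+\norm{y}^2/(2r)\big)^2$.
\end{proof}

\begin{lemma}
\label{l:ball}
Let $S\colon X\to X$ be nonexpansive, and suppose that
$S(B_r)\subseteq B_{r+d}$, where $r>0$ and $d>0$. Then $\norm{x-Sx}\le d$ for
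some $x\in B_r$.
\end{lemma}
\begin{proof}
The contraction $\frac{r}{r+d}S$ maps $B_r$ into itself, so it has a fixed point
$x\in B_r$. For this point, $\norm{x-Sx}=\frac{d}{r+d}\norm{Sx}\le d$.
\end{proof}

\begin{proposition}
\label{p:comp}
Let $y_1,\dots,y_m\in X$, let $\eps>0$, and let $r>0$ satisfy
$2r\eps\ge\sum_{i\in I}\norm{y_i}^2$. Then there exists $x\in B_r$ such that
\[
\norm{x-T_m\cdots T_1x}\le d:=\eps+\sum_{i\in I}\norm{y_i-T_iy_i}.
\]
\end{proposition}
\begin{proof}
Put $d_i:=\norm{y_i-T_iy_i}+\norm{y_i}^2/(2r)$. By \eqref{e:growth} and the
triangle inequality, $T_i(B_s)\subseteq B_{s+d_i}$ for every $s\ge r$. Therefore
$T_m\cdots T_1(B_r)\subseteq B_{r+d_1+\dots+d_m}\subseteq B_{r+d}$, and
Lemma~\ref{l:ball} applies.
\end{proof}

This proves the main theorem of Bauschke and Moursi.

\begin{theorem}[{\cite[Theorem~2.2]{BM18}}]
\label{t:comp}
$\norm{v_{T_m\cdots T_1}}\le\norm{v_1}+\dots+\norm{v_m}$.
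\end{theorem}
\begin{proof}
In Proposition~\ref{p:comp}, take the infimum over $\eps$ and $y_1,\dots,y_m$,
and use \eqref{e:v}.
\end{proof}

We recover \cite[Corollary~3.2]{BMMW}, together with a bound on the norm of an
approximate fixed point. Bounds of this kind are the subject of \cite{Koh,Sip}.

\begin{corollary}
If $v_1=\dots=v_m=0$, then $v_{T_m\cdots T_1}=0$. More precisely, let
$K,\delta>0$, and suppose that each $T_i$ moves some point of $B_K$ by at most
$\delta/(2m)$. Then $T_m\cdots T_1$ moves some point of $B_{mK^2/\delta}$ by at
most $\delta$.
\end{corollary}
\begin{proof}
Use Proposition~\ref{p:comp} with $\eps=\delta/2$ and $r=mK^2/\delta$.
\end{proof}

Two known examples mark the limits of Theorem~\ref{t:comp}.

\begin{example}[{cf.\ \cite[Example~2.4]{BM18} and \cite[Example~4.3]{BM20}}]
\label{ex:sharp}
Let $b\in X\smallsetminus\{0\}$.
\begin{enumerate}
\item[(i)] If every $T_i$ is the translation $x\mapsto x-b$, then $v_i=b$ and
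$v_{T_m\cdots T_1}=mb$. Thus equality can occur.
\item[(ii)] The isometries $R_1\colon x\mapsto -x$ and $R_2\colon x\mapsto -x-b$
have fixed points, yet $v_{R_2R_1}=b$. Thus nonexpansiveness alone is not
enough. The step that fails is Lemma~\ref{l:growth}: however large $r$ is,
$R_2(B_r)$ contains a point of norm $r+\norm{b}$.
\end{enumerate}
\end{example}

The rest of this section is not needed for the theorems of \cite{BM18}. It
shows that the stronger result of \cite{BM20} follows by moving the centres of
the balls. A mapping $R$ is \emph{averaged} if $R=(1-\alpha)\Id+\alpha N$ for
some $\alpha\in\left]0,1\right[$ and some nonexpansive $N\colon X\to X$.

\begin{lemma}
\label{l:av}
Let $R$ be averaged with constant $\alpha$, let $y\in X$, and put $a:=y-Ry$.
Then
\[
(\forall x,z\in X)\quad
\norm{Rx+a-z}^2\le\norm{x-z}^2+\tfrac{\alpha}{1-\alpha}\norm{y-z}^2.
\]
\end{lemma}
\begin{proof}
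Put $e:=x-Rx-a$. Then $Nx-Ny=x-y-e/\alpha$, so the nonexpansiveness of $N$
gives $2\scal{x-y}{e}\ge\norm{e}^2/\alpha$. Since $Rx+a=x-e$, we obtain
\begin{align*}
\norm{Rx+a-z}^2-\norm{x-z}^2
&=\norm{e}^2-2\scal{x-y}{e}-2\scal{y-z}{e}\\
&\le-\tfrac{1-\alpha}{\alpha}\norm{e}^2+2\norm{y-z}\,\norm{e}
\le\tfrac{\alpha}{1-\alpha}\norm{y-z}^2.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[{\cite[Theorem~4.1]{BM20}}]
\label{t:range}
Let $R_1,\dots,R_m\colon X\to X$ be nonexpansive, let $j\in I$, and suppose that
$R_i$ is averaged for every $i\ne j$. Then $R:=R_m\cdots R_1$ satisfies
\[
\cran(\Id-R)=\overline{\ran(\Id-R_1)+\dots+\ran(\Id-R_m)}.
\]
In particular, $v_R$ does not depend on the order of the factors.
\end{theorem}
\begin{proof}
The inclusion ``$\subseteq$'' follows from the telescoping identity
$\Id-R=\sum_{i\in I}(\Id-R_i)R_{i-1}\cdots R_1$.

Conversely, let $y_1,\dots,y_m\in X$, and put $a_i:=y_i-R_iy_i$ and
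$a:=\sum_{i\in I}a_i$. It suffices to show that $a\in\cran(\Id-R)$. Define
$z_0,\dots,z_m$ by $z_{j-1}=y_j$ and $z_i=z_{i-1}-a_i$ for all $i\in I$. For
each $i\in I$ there is a constant $c_i\ge0$ such that
\[
(\forall x\in X)\quad\norm{R_ix-z_i}^2\le\norm{x-z_{i-1}}^2+c_i.
\]
For $i\neq j$ this is Lemma~\ref{l:av} with $z=z_{i-1}$. For $i=j$ it holds with
$c_j=0$, because $z_j=R_jz_{j-1}$. Chaining these inequalities, we see that the
nonexpansive mapping $S\colon x\mapsto R(z_0+x)-z_m$ satisfies
$\norm{Sx}^2\le\norm{x}^2+\sum_{i\in I}c_i$. Given $\eps>0$, it follows that
$S(B_r)\subseteq B_{r+\eps}$ for large $r$. As $z_m=z_0-a$, Lemma~\ref{l:ball}
provides $x$ with
\[
\norm{(\Id-R)(z_0+x)-a}=\norm{x-Sx}\le\eps.\qedhere
\]
\end{proof}

\section{Convex Combinations}
\label{s:conv}

For this section, fix weights $\lambda_1,\dots,\lambda_m>0$ with sum $1$, and
write
\begin{equation}
\boxed{\overline{T}:=\lambda_1T_1+\dots+\lambda_mT_m.}
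\end{equation}
Lemmas~\ref{l:growth} and~\ref{l:ball} suffice here as well.

\begin{proposition}
\label{p:conv}
$\cran(\Id-\overline{T})=\overline{\sum_{i\in I}\lambda_i\ran(\Id-T_i)}$.
\end{proposition}
\begin{proof}
The inclusion ``$\subseteq$'' holds because
$\Id-\overline{T}=\sum_{i\in I}\lambda_i(\Id-T_i)$.

Conversely, let $y_1,\dots,y_m\in X$ and $\eps>0$, and put $a_i:=y_i-T_iy_i$ and
$a:=\sum_{i\in I}\lambda_ia_i$. By \eqref{e:growth}, if $r$ is large, then every
$T_i+a_i$ maps $B_r$ into $B_{r+\eps}$. Hence so does their convex combination
$\overline{T}+a$. Lemma~\ref{l:ball} provides $x$ with
$\norm{x-\overline{T}x-a}\le\eps$. Thus $a\in\cran(\Id-\overline{T})$.
\end{proof}

In \cite{BM18} this identity comes from a Brezis--Haraux theorem for $m$
operators. As in that paper, the second bound follows from it at once.

\begin{theorem}[{\cite[Theorem~3.2]{BM18}}]
\label{t:conv}
$\norm{v_{\overline{T}}}\le\norm{\sum_{i\in I}\lambda_iv_i}$.
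\end{theorem}
\begin{proof}
Since $v_i\in\cran(\Id-T_i)$, Proposition~\ref{p:conv} places
$\sum_{i\in I}\lambda_iv_i$ in $\cran(\Id-\overline{T})$, and
$v_{\overline{T}}$ has least norm in that set.
\end{proof}

In particular, $v_1=\dots=v_m=0$ implies $v_{\overline{T}}=0$, as first shown
for general Hilbert spaces in \cite[Theorem~5.5]{BMMW}. The translations of
Example~\ref{ex:sharp}(i) give equality in Theorem~\ref{t:conv}; see
\cite[Example~3.4]{BM18}.

\begin{remark}
\label{r:nonexp}
If $R_i\colon X\to X$ is merely nonexpansive, then $T_i:=\frac12(\Id+R_i)$ is
firmly nonexpansive, because
\[
\scal{x-y}{T_ix-T_iy}-\norm{T_ix-T_iy}^2
=\tfrac14\big(\norm{x-y}^2-\norm{R_ix-R_iy}^2\big).
\]
Moreover, $\Id-R_i=2(\Id-T_i)$. Hence Proposition~\ref{p:conv} and
Theorem~\ref{t:conv} hold for all nonexpansive mappings, which is
\cite[Theorem~5.1]{BM20}.

The proof of Proposition~\ref{p:conv} makes no use of minimal displacement
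vectors. Applied with $m=2$ and $R_1=R_2=R$, it shows that $\cran(\Id-R)$ is
convex for every nonexpansive $R$. So the convexity behind definition
\eqref{e:v} also follows from Lemmas~\ref{l:growth} and~\ref{l:ball}.
\end{remark}

\end{document}
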